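# Borders of the Multiverse: Lower Bounds for River with Parallel Universe Tiebreaking

Claude

*Autonomous unpublished manuscript*

## Abstract

The River voting method elects the root of a tree that it builds greedily from the edges of the margin graph. Under *Parallel Universe Tiebreaking* (PUT), each way of ordering tied edges is a *universe*, and an alternative wins if it wins in some universe. Malanowski showed that these winners can be computed in polynomial time. His algorithm uses the *semi-River diagram*, a superset of the edges that appear in some universe. He conjectured that its construction can be adjusted to return exactly these edges.

Our main result is that no polynomial-time adjustment exists unless P = NP. For every fixed number of at least four voters, deciding whether an edge appears in some universe is NP-complete, even with only two distinct margins. With $n$ alternatives, it is even NP-hard to tell whether at most $n^{1+\varepsilon}$ edges appear or all but an $\varepsilon$ fraction do. For at most three voters, the semi-River diagram is exact.

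We also determine two limits of the winner algorithm itself, with the number of voters unrestricted. First, let the universes be the linear extensions of a partial order on the edges. Winners can be computed in polynomial time for interval orders. The problem is NP-hard for every class that contains another order and is closed under induced suborders and ordinal sums. Second, the share of universes that an alternative wins can be approximated within a factor of $(3n)^{n/2}$, but a factor of $n^{(1/2-\varepsilon)n}$ is NP-hard.

# 1 Introduction

## Motivation

A fair election treats all alternatives alike. Ties make this difficult, because a fixed tiebreak favors some alternative before any ballot is cast. Parallel Universe Tiebreaking avoids the bias by considering all tiebreaks at once. Its price is computational, as there can be exponentially many of them.

For River, the winners can be found without paying this price, so it is natural to ask for more. An auditor may want to know which pairwise majorities can enter the tree that justifies the result. An organizer may want to treat nearly equal margins as tied, or to resolve some ties in advance. If there are several winners, one may want to elect the one that wins most often. This paper determines which of these requests can be met efficiently.

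## A Chronological Account of Earlier Work

Parallel Universe Tiebreaking was named by Conitzer, Rognlie and Xia [CRX09]. Brill and Fischer [BF12] proved that it makes winner determination for Ranked Pairs NP-complete. Bachmeier et al. [Bac+19] showed that this hardness persists for a constant number of voters.

River was proposed by Heitzig and analyzed by Döring, Brill and Heitzig [DBH25]. It differs from Ranked Pairs by allowing each alternative only one incoming edge. Malanowski [Mal25] proved that River with PUT is computable in time $\mathcal O(n^5)$. His algorithm prunes the margin graph to the semi-River diagram, grows a tree in it with Prim's algorithm, and turns this tree into a tiebreak. In his outlook, he conjectures that the pruning can be made exact, and he asks how to select among several PUT winners.

Döring, Malanowski and Neubert [DMN26] then introduced the *Fused-Universe diagram*, from which the winners can be read directly. This diagram is again proved to contain every edge that appears in some universe. They also give a sufficient condition for an edge to appear in all universes. These two works are the closest to ours, and neither proves a lower bound.

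## The Goal of this Paper

We locate three borders of tractability. Call an edge *possible* if it appears in some universe.

| Task | Polynomial time | NP-hard |
|---|---|---|
| Recognize possible edges | at most 3 voters | every fixed number of at least 4 voters |
| Find the winners over all linear extensions of a partial order | interval orders | every class with a non-interval order that is closed under induced suborders and ordinal sums |
| Approximate the share of universes an alternative wins | factor $(3n)^{n/2}$ | factor $n^{(1/2-\varepsilon)n}$ |

In the last two rows the number of voters is part of the input.

The first row settles the conjecture. Without a bound on the runtime, one could simply try all tiebreaks, so we read the conjecture as asking for a polynomial-time process. In this form it is equivalent to P = NP. The failure is drastic: unless P = NP, every efficient pruning that retains the possible edges sometimes keeps almost the whole margin graph, although only $n^{1+\varepsilon}$ edges are possible. In contrast, the edges that appear in *every* universe can be computed exactly in polynomial time.

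On the question of selection, we show that it is #P-hard to pick a PUT winner that wins the most universes, even if there are only two PUT winners.

# 2 Preliminaries

## 2.1 Basic Definitions

A *profile* consists of the linear orders of $\nu\ge1$ voters over a set $A$ of $n\ge2$ alternatives. The *margin* $m(x,y)$ is the number of voters who prefer $x$ to $y$ minus the number who prefer $y$ to $x$. The *margin graph* $\mathcal M=(A,E)$ has the edge $(x,y)$ whenever $x\neq y$ and $m(x,y)\ge0$. Hence $n(n-1)/2\le|E|\le n(n-1)$.

Paths and cycles are directed. A *source* is a vertex without incoming edges. A *forest* is an acyclic graph in which each vertex has at most one incoming edge. Its sources are called *roots*, and the *tree* of a root consists of the vertices reachable from it.

A *priority order* is a strict partial order $\prec$ on $E$, where $e\prec f$ means that $e$ must be processed before $f$. A *universe* is a linear extension of $\prec$. Unless stated otherwise, $e\prec f$ holds exactly if $m(e)>m(f)$. This is the setting of PUT.

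The *ordinal sum* of a sequence of partial orders is their disjoint union, with all elements of each order placed before all elements of the later ones. The order $\mathbf 2+\mathbf 2$ has four elements and only the relations $a\prec b$ and $c\prec d$. An *interval order* is given by numbers $\ell(e)\le u(e)$, with
$$e\prec f\iff \ell(e)>u(f).$$

## 2.2 Definition of River

We define River on arbitrary directed graphs without loops or parallel edges.

**Definition 2.2.1.** Given a universe, *River* starts with the graph $(A,\emptyset)$ and processes the edges in order. It accepts $(x,y)$ unless one of two conditions holds.

- **[RV-BC]** An accepted edge already enters $y$.
- **[RV-CC]** The accepted edges contain a path from $y$ to $x$.

The accepted edges form a forest, the *River diagram*. An edge is *possible* if it is accepted in some universe and *certain* if it is accepted in all universes.

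The following facts are immediate from the definition.

**Observation 2.2.2.**

1. If $y$ is still a root after $(z,y)$ is processed, then the edges accepted before $(z,y)$ contain a path from $y$ to $z$.
2. If an initial segment of the universe is acyclic, then River accepts from it exactly the first edge into each vertex. In particular, an initial segment that is a forest is accepted entirely.
3. Once the accepted edges form a spanning tree, all later edges are rejected.

In a margin graph, any two alternatives are joined by an edge. By the first fact, the River diagram then has a unique root, which is the *winner* of that universe. A *PUT winner* is a winner of some universe.

**Definition 2.2.3** ([Mal25])**.** The *semi-River process* goes through the edges by decreasing margin. It keeps $e=(x,y)$ unless one of two conditions holds.

- **[semi-RV-BC]** Some kept edge $e'=(z,y)$ has $m(e')>m(e)$, and the kept edges of margin at least $m(e')$ contain no path from $y$ to $z$.
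- **[semi-RV-CC]** Among the kept edges of margin above $m(e)$, the vertices that reach $x$ without using an edge into $y$ induce an acyclic graph whose only source is $y$.

The kept edges form the *semi-River diagram*.

## 2.3 Known Results

Besides the NP-completeness of 3-SAT with three distinct literals per clause, we use the following results.

- **(K1)** Every antisymmetric assignment of even integers to the pairs of alternatives is the margin function of a profile. The profile can be built in time polynomial in $n$ and the largest margin. This is McGarvey's construction [McG53].
- **(K2)** The problem Two Disjoint Paths is NP-complete [FHW80]. It asks, for a directed graph $G$ with distinct vertices $s_1,t_1,s_2,t_2$, whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.
- **(K3)** A finite partial order is an interval order if and only if it has no induced $\mathbf 2+\mathbf 2$ [Fis70]. In that case, the numbers $\ell$ and $u$ can be found in polynomial time.
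- **(K4)** For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish hypergraphs with a vertex cover of size at most $\delta|V|$ from those whose vertex covers all have size at least $(1-\delta)|V|$. This is the theorem of Dinur, Guruswami, Khot and Regev [Din+05] for large uniformity; see also [GL15, Theorem 5].
- **(K5)** Counting the independent sets in graphs of maximum degree three is #P-complete [Gre00].

# 3 Results

## Overview

The three sections correspond to the three rows of the table.

1. Section 3.1 shows that recognizing possible edges is hard. To win, an alternative only has to grow one tree. For an edge to be accepted, two trees have to grow without meeting.
2. Section 3.2 extends the winner algorithm to interval orders and shows that stacked copies of $\mathbf 2+\mathbf 2$ already encode 3-SAT.
3. Section 3.3 shows that the share of universes an alternative wins encodes a covering problem.

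## 3.1 The Exact Semi-River Diagram

To give an intuition, let the edges of largest margin be
$$(s_1,c),\quad(s_2,c),\quad(c,t_1),\quad(c,t_2),\quad(t_1,s_1),$$
and let $(t_2,s_1)$ come next. The semi-River process keeps $(t_2,s_1)$. River can only accept this edge if $s_1$ is still a root. This requires $t_1$, and hence $c$, to lie in the tree of $s_1$. But then $t_2$ lies in that tree as well, and the edge closes a cycle. The obstacle is that the paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ intersect.

We turn this example into a reduction and prove the following.

**Theorem 3.1.1.** Fix $\nu\ge4$ and $\varepsilon\in(0,1/2)$. The following holds for profiles with exactly $\nu$ voters whose edges have only two distinct margins.

1. Deciding whether a given edge is possible is NP-complete.
2. It is NP-hard to distinguish profiles with at least $(1-\varepsilon)|E|$ possible edges from profiles with at most $n^{1+\varepsilon}$ possible edges.

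The number of possible edges always lies between $n-1$ and $|E|$, so this gap is nearly as wide as it can be.

### Layered Graphs with Four or Five Voters

**Definition 3.1.2.** A directed graph is *$k$-layered* if its vertices are partitioned into layers $L_i$ with $i\in\mathbb Z_k$ such that

- every edge leads from some $L_i$ to $L_{i+1}$, and
- the out-neighborhoods of any two vertices are equal or disjoint.

The next proof uses the two-voter construction of Erdős and Moser [EM64] for disjoint complete bipartite graphs. Combining such pairs of voters is a standard technique [Dwo+01; Bac+19]. We arrange the pairs cyclically so that one construction covers both parities.

**Lemma 3.1.3.** Let $k\in\{4,5\}$ and let $H$ be a $k$-layered graph with given layers. In polynomial time one can build a profile of $k$ voters in which the edges of $H$ have margin $k-2$ and all other edges have margin $k-4$.

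*Proof.* Fix $i$ and group the vertices of $L_i$ by their out-neighborhoods. This gives partitions $L_i=X_1\cup\dots\cup X_p$ and $L_{i+1}=Z_1\cup\dots\cup Z_p$, with empty parts allowed, such that the edges between the two layers are $\bigcup_j X_j\times Z_j$. Order each part arbitrarily and write a bar for the reverse order. Define two rankings of $L_i\cup L_{i+1}$:
$$\sigma_i=X_1Z_1\,X_2Z_2\cdots X_pZ_p,\qquad \tau_i=\bar X_p\bar Z_p\cdots\bar X_2\bar Z_2\,\bar X_1\bar Z_1 .$$
Both rank $x$ above $y$ if $(x,y)$ is an edge of $H$, and they disagree on every other pair.

Voter $a\in\mathbb Z_k$ ranks $\sigma_a$ first and $\tau_{a+2}$ next. If $k=5$, the remaining layer $L_{a+4}$ follows in any order. Let $x\in L_i$. Up to exchanging $x$ and $y$, there are three cases.

1. *$y\in L_{i+1}$.* Voters $i$ and $i-2$ use $\sigma_i$ and $\tau_i$. Together they contribute $2$ to $m(x,y)$ if $(x,y)$ is an edge of $H$, and $0$ otherwise. Voter $i+1$ prefers $y$, and the other $k-3$ voters prefer $x$. This contributes $k-4$.
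2. *$y\in L_{i+2}$.* Voters $i+1$ and $i+2$ prefer $y$, and all others prefer $x$. Thus $m(x,y)=k-4$.
3. *$y\in L_i$.* Four distinct voters use $\sigma_i,\tau_i,\sigma_{i-1},\tau_{i-1}$, and they cancel in pairs. Thus $|m(x,y)|=k-4$. ∎

### Building the Election

Let $(G,s_1,t_1,s_2,t_2)$ be an instance of Two Disjoint Paths. We may assume that $G$ has no loops, that no edge enters $s_2$, and that no edge leaves $t_1$.

The main difficulty is that River can leave a root on any cycle of $G$. Such a root could take over the role of $s_2$. We prevent this with *guards*.

**Definition 3.1.4.** For $k\in\{4,5\}$ and integers $K\ge2$ and $N\ge1$, build a graph $H$ as follows.

1. Add $K$ parallel *return edges* from $t_2$ to $s_1$.
2. Subdivide every edge into a path with $k$ edges. The vertices of $G$ form the layer $L_0$, and the $j$-th inner vertex of each path is in $L_j$.
3. On the $a$-th return edge, replace the last inner vertex by a *group* $Y_a$ of $N$ copies. All copies have the same in-neighbor $z_a$ and the same out-neighbor $s_1$. Let $Y=Y_1\cup\dots\cup Y_K$, and call the resulting graph $G'$.
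4. The *cells* of $G'$ are its nonempty out-neighborhoods and the sets $\{v\}$ for its sources $v\ne s_2$. For each cell $C$, add a path that starts in $t_1$ and runs through new vertices, called *guards*. Add edges from its last guard $g_C$ to all vertices of $C$. Choose the number of guards on the path between $1$ and $k$ so that every edge advances by one layer.

In $G'$, the out-neighborhood of a vertex of $G$ consists of the first inner vertices of its outgoing edges. Every other out-neighborhood is a group or a single vertex outside $L_1$. So $G'$ is $k$-layered, and its cells partition $V(G')\setminus\{s_2\}$. In step 4, each $g_C$ receives a cell as its out-neighborhood, while $t_1$ and the other guards receive pairwise disjoint sets of guards. Hence $H$ is $k$-layered as well.

**Lemma 3.1.5.** Let $\mathcal M$ be a margin graph on $V(H)$ in which the edges of $H$ have a common margin and all other edges have a common smaller margin.

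1. If $G$ has the two disjoint paths, then every edge of $\mathcal M$ between two different groups is possible.
2. Otherwise, no edge with both ends in $Y$ is possible.

*Proof.* In every universe the edges of $H$ come first. Let $F$ denote the forest that River has built after processing them. Note that $H$ has no edge within $Y$.

**Claim 1.** In every universe, each root $r\ne s_2$ of $F$ has $t_1$ in its tree.

*Proof of the claim.* By Observation 2.2.2, $F$ contains a path from $r$ to each of its in-neighbors in $H$. Every guard has a single in-neighbor, so a guard path can only be entered from $t_1$.

If $r$ is not a guard, then it lies in a cell $C$, and the path from $r$ to $g_C$ contains $t_1$. If $r$ is a guard, then its in-neighbor is $t_1$ or an earlier guard on the same guard path. Again the path from $r$ to this in-neighbor contains $t_1$. ◇

So $F$ has at most two trees: that of $s_2$ and the one containing $t_1$.

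*Statement 1.* Let $P_1$ and $P_2$ be the subdivided disjoint paths. Let $(y',y)\in E$ with $y\in Y_a$, $y'\in Y_b$ and $a\ne b$. Consider two trees in $H$.

- The first starts with $(y,s_1)$ and follows $P_1$ to $t_1$. There it branches into the guard paths of the cells $Y_a$ and $\{z_a\}$. It also contains the edge from $g_{\{z_a\}}$ to $z_a$.
- The second follows $P_2$ from $s_2$ to $t_2$, and then the $b$-th return edge up to $y'$.

These trees are vertex-disjoint. Take a universe that starts with their edges, continues with the rest of $H$, and then processes $(y',y)$. River accepts both trees.

The only in-neighbors of $y$ in $H$ are $z_a$ and $g_{Y_a}$. Both lie in the tree of $y$, so their edges into $y$ are rejected by [RV-CC]. No edge of $H$ enters $s_2$. Hence $y$ and $s_2$ are roots of $F$, and $y'$ lies in the tree of $s_2$. River therefore accepts $(y',y)$.

*Statement 2.* Assume that some universe accepts $(y',y)$ with $y,y'\in Y$. Since the diagram only grows, $y$ is a root of $F$ and $y'$ is not in its tree. By Claim 1, $t_1$ lies in the tree of $y$, and $y'$ lies in the tree of $s_2$. This gives vertex-disjoint paths $Q_1$ from $y$ to $t_1$ and $Q_2$ from $s_2$ to $y'$.

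A guard on either path would have to come after $t_1$. Since $Q_1$ ends in $t_1$ and $Q_2$ avoids it, both paths lie in $G'$. The second vertex of $Q_1$ is $s_1$. The path $Q_2$ reaches $y'$ along a return edge, so it passes through $t_2$.

We obtain disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Neither has an edge leaving $t_2$, so neither uses a return edge. They are thus subdivisions of disjoint paths in $G$. ∎

### Proof of the Lower Bound

*Proof of Theorem 3.1.1.* Let $k\in\{4,5\}$ have the same parity as $\nu$, and let $c=\lceil1/\varepsilon\rceil$ and $K=8c$. The number $h$ of vertices of $H$ outside $Y$ is linear in the size of $G$ and does not depend on $N$. Set $N=(16ch)^c$, so that $n=h+KN$ is polynomial in the size of $G$.

Apply Lemma 3.1.3 to $H$ and add $(\nu-k)/2$ pairs of opposite voters. This changes no margin, so Lemma 3.1.5 applies.

For statement 1, a universe is a certificate, so the problem is in NP. Any edge between $Y_1$ and $Y_2$ is possible if and only if $G$ has the two paths. Hardness follows from (K2).

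For statement 2, at most $2hn$ edges have an end outside $Y$, and at most $KN^2\le n^2/K$ edges lie within a group. If the paths exist, the number of edges that are not possible is therefore at most
$$2hn+\frac{n^2}{K}\le\frac{n^2}{8c}+\frac{n^2}{8c}\le\varepsilon\,\frac{n^2}{4}\le\varepsilon|E|.$$
If the paths do not exist, at most $2hn$ edges are possible. This is at most $n^{1+\varepsilon}$, because $n^{\varepsilon}\ge N^{1/c}\ge 2h$. ∎

**Corollary 3.1.6.** Fix $\nu\ge4$ and $\varepsilon\in(0,1/2)$. The set of possible edges of a $\nu$-voter profile is computable in polynomial time if and only if P = NP.

If P ≠ NP, consider any polynomial-time algorithm that outputs a superset of the possible edges. There are infinitely many $\nu$-voter profiles on which it outputs at least $(1-\varepsilon)|E|$ edges, although at most $n^{1+\varepsilon}$ are possible.

*Proof.* The first part follows from NP-completeness. For the second, the algorithm outputs at least $(1-\varepsilon)|E|$ edges on all yes-instances of the reduction. If it did so on only finitely many no-instances, the size of its output would decide Two Disjoint Paths. ∎

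This applies in particular to the semi-River diagram and the Fused-Universe diagram.

### At Most Three Voters

Neither bound in Theorem 3.1.1 can be lowered unless P = NP. If all edges have the same margin, each can be processed first and is possible. For fewer voters, no adjustment is needed.

**Proposition 3.1.7.** For $\nu\le3$, the semi-River diagram consists exactly of the possible edges.

*Proof.* The edges of margin $\nu$ are unanimous and form an acyclic graph $U$. Each of them is possible and is kept. All other edges have margin $\nu-2$. We show that, for such an edge $(x,y)$, being possible and being kept are both equivalent to the following condition:

$(\ast)$ $y$ is a source of $U$, and $x$ is reachable in $U$ from another source.

After River has processed $U$, the roots are exactly the sources of $U$. So a possible edge satisfies $(\ast)$. Conversely, if $(\ast)$ holds, process a path from the other source to $x$ first, then the rest of $U$, and then $(x,y)$. River accepts the edge.

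Since $U$ is acyclic, [semi-RV-BC] fails exactly if $y$ is a source of $U$. In that case, [semi-RV-CC] fails exactly if another source reaches $x$. ∎

## 3.2 Partially Ordered Tiebreaks

We now ask for which priority orders the winners remain tractable. For a class $\mathcal C$ of finite partial orders, closed under isomorphism, define the problem River Winner$(\mathcal C)$. Its input is a profile, an alternative $w$, and a priority order on $E$ that is promised to lie in $\mathcal C$. The question is whether $w$ wins in some universe.

PUT is the interval order with $\ell=u=m$. The choice $\ell(e)=m(e)$ and $u(e)=m(e)+\Delta$ treats two margins as tied whenever they differ by at most $\Delta$. Such near-ties are not transitive, so they are not covered by [Mal25; DMN26].

**Theorem 3.2.1.** Let $\mathcal C$ be closed under induced suborders and ordinal sums.

1. If all orders in $\mathcal C$ are interval orders, then River Winner$(\mathcal C)$ is solvable in polynomial time.
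2. Otherwise it is NP-hard. This holds even if $m(e)>m(f)$ implies $e\prec f$ and every margin is shared by at most four edges.

Closure under ordinal sums expresses that a pattern allowed among the edges of one margin may be repeated at other margins.

### An Algorithm for Interval Orders

We follow the plan of [Mal25]: prune the graph, grow a tree with Prim's algorithm, and favor its edges. The new part is the pruning rule, which compares lower ends with upper ends of intervals. Giving the tree edges their best values and all other edges their worst values is a standard device for interval data [YKP01].

Let $(A,E)$ be any directed graph with an interval order on $E$. If $e$ comes before $f$ in some universe, then $f\not\prec e$, and hence
$$u(e)\ge\ell(f).\tag{1}$$

**Definition 3.2.2.** The *interval pruning* starts with $S=E$. It goes through all edges $f=(z,y)$ of $E$, deleted or not, by non-increasing $\ell(f)$.

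- The edge $f$ is *rebuttable* if $S$ contains a path from $y$ to $z$ whose edges $e$ all have $u(e)\ge\ell(f)$.
- If $f$ is not rebuttable, the pruning *marks* $y$ and deletes from $S$ all edges $e$ into $y$ with $u(e)<\ell(f)$.

Every edge $e$ deleted during or after the turn of $f$ has $u(e)<\ell(f)$. So $f$ is rebuttable at its turn if and only if it is rebuttable with respect to the final set $S$.

**Lemma 3.2.3.** Every River diagram is contained in $S$, and none of its roots is marked.

*Proof.* Fix a universe and use induction over the steps of the pruning. Let $f=(z,y)$ not be rebuttable. Assume towards contradiction that $y$ is still a root after River processes $f$. Then the edges accepted before $f$ contain a path from $y$ to $z$. This path lies in $S$ by induction, and by (1) it makes $f$ rebuttable.

So $y$ has an incoming edge once $f$ is processed, and $y$ is not a root of the diagram. Each edge $e$ deleted in this step satisfies $f\prec e$. It is therefore rejected by [RV-BC]. ∎

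Now fix an unmarked vertex $w$ and run Prim's algorithm from $w$ on $(A,S)$. Initially only $w$ is explored. In each step, the algorithm takes an edge of $S$ with largest $u$ among those leading from an explored to an unexplored vertex. It produces a tree $T$ on the set $R$ of vertices reachable from $w$ in $S$. For $y\in R\setminus\{w\}$, let $e_y$ be the edge of $T$ into $y$.

**Lemma 3.2.4.** Let $f=(z,y)\in S$ with $y\in R$. If $y=w$ or $u(e_y)<\ell(f)$, then $T$ contains a path from $y$ to $z$ whose edges $e$ all have $u(e)\ge\ell(f)$.

*Proof.* Call an edge $e\in S$ *heavy* if $u(e)\ge\ell(f)$. The edge $f$ is rebuttable, since otherwise $w$ would be marked or $e_y$ would be deleted. So there is a heavy path $Q$ from $y$ to $z$. Together with $f$, it forms a heavy cycle.

Let $B$ be the set of vertices explored before $y$. No heavy edge leaves $B$. Indeed, either $B$ is empty, or Prim's algorithm chose $e_y$, which is not heavy, when the explored set was $B$. The heavy cycle contains $y\notin B$, so it avoids $B$. In particular, $z\notin B$.

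While $y$ is explored and $z$ is not, $Q$ has an edge from an explored to an unexplored vertex. So Prim's algorithm takes only heavy edges in this period, and none of them starts in $B$. By induction, each vertex explored in this period is reached from $y$ by a heavy path in $T$. The last such vertex is $z$. ∎

**Lemma 3.2.5.** There is a universe in which the accepted edges that end in $R$ are exactly the edges of $T$.

*Proof.* Give each edge $e$ of $T$ the value $u(e)$ and every other edge $e$ the value $\ell(e)$. Sort by non-increasing value, and among equal values put the edges of $T$ first. If $e\prec f$, then $e$ has the larger value, so this order is a universe.

We use induction along this order. Assume that the statement holds for all edges before $f=(z,y)$, where $y\in R$.

*Case I: $f\in T$.* No other edge of $T$ enters $y$, so [RV-BC] fails. An accepted path from $y$ to $z$, traced backwards from $z\in R$, would lie in $T$ and form a cycle with $f$. So [RV-CC] fails too, and $f$ is accepted.

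*Case II: $f\notin T$.* There are three possibilities.

1. If $f\notin S$, it is rejected by Lemma 3.2.3.
2. If $y\ne w$ and $u(e_y)\ge\ell(f)$, then $e_y$ comes before $f$ and was accepted. So [RV-BC] holds.
3. Otherwise, Lemma 3.2.4 gives a path in $T$ from $y$ to $z$ whose edges all come before $f$. They were accepted, so [RV-CC] holds. ∎

**Theorem 3.2.6.** Let a directed graph on $n$ vertices be given with intervals $[\ell(e),u(e)]$ for its edges. For vertices $w$ and $v$, the following are equivalent.

1. In some universe, $w$ is a root of the River diagram and $v$ lies in its tree.
2. The vertex $w$ is unmarked and reaches $v$ in $S$.

All such pairs can be computed with $\mathcal O(n^3)$ operations.

*Proof.* Lemma 3.2.3 shows that 1 implies 2, and Lemma 3.2.5 shows the converse.

For the runtime, sort the edges by $\ell$ and by $u$. Before the turn of $f$, insert into an auxiliary graph all edges $e\in S$ with $u(e)\ge\ell(f)$ that are not yet in it. These edges are never deleted afterwards. For each vertex $y$, maintain the set reachable from $y$ by resuming a graph search whenever an inserted edge leaves that set. This costs $\mathcal O(n^2)$ per vertex in total and answers each rebuttability test in constant time. The deletions cost $\mathcal O(n)$ per turn. Finally, run one search in $S$ from each unmarked vertex. ∎

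As a consequence, the intersection of all River diagrams is tractable, although their union is not.

**Corollary 3.2.7.** Under PUT, the certain edges can be computed in polynomial time.

*Proof.* Let $e=(x,y)$, and let $D_e$ be the graph of all other edges with margin at least $m(e)$. A rejected edge stays rejected when it is moved later. So $e$ is rejected in some universe if and only if it is rejected directly after some universe of $D_e$. This happens exactly if, in that diagram of $D_e$, either $y$ lies in the tree of another root, or $y$ is a root whose tree contains $x$. Theorem 3.2.6 decides both cases. ∎

### Hardness Beyond Interval Orders

*Proof of Theorem 3.2.1.* Statement 1 follows from (K3) and Theorem 3.2.6 with $v=w$.

For statement 2, (K3) shows that $\mathcal C$ contains $\mathbf 2+\mathbf 2$. Hence it contains the antichains with one and two elements, and all ordinal sums of these three orders.

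We reduce from 3-SAT. The alternatives are $w$, $r$, all literals, and two alternatives $c$ and $c'$ for each clause $c$. The priority order is the ordinal sum of the following blocks.

1. For each variable $x$, a block of four edges whose only relations are
$$(r,x)\prec(w,\bar x)\qquad\text{and}\qquad(r,\bar x)\prec(w,x).$$
2. For each clause $c=\lambda_1\vee\lambda_2\vee\lambda_3$, the antichains $\{(\lambda_1,c'),(\lambda_2,c')\}$ and $\{(c',c),(\lambda_3,c)\}$.
3. For each clause $c$, the single edge $(c,w)$.
4. The single edge $(w,r)$.
5. For each remaining pair of alternatives, a single edge in an arbitrary direction.

Give the blocks decreasing positive even margins and apply (K1).

The edges in steps 1 and 2 form an acyclic graph with sources $w$ and $r$. By Observation 2.2.2, every other alternative takes its first incoming edge and joins the tree of $w$ or of $r$.

Assume that $w$ wins in some universe. Call a literal $\lambda$ true if $(w,\lambda)$ is accepted. The first edge processed in each variable block starts in $r$, so no two complementary literals are true. All edges of step 3 are rejected, so every $c$ lies in the tree of $w$ after step 2. Thus every clause contains a true literal, and the formula is satisfiable.

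Conversely, take a satisfying assignment. For each true literal $\lambda$, order the block of its variable as
$$(r,\bar\lambda),\ (w,\lambda),\ (r,\lambda),\ (w,\bar\lambda).$$
This respects $\prec$ and puts $\lambda$ in the tree of $w$. Order the antichains of each clause $c$ so that $c$ is reached from a true literal. Then all edges of step 3 are rejected, and $(w,r)$ completes a spanning tree with root $w$. ∎

## 3.3 Counting Universes

We return to PUT. The *share* $p(w)$ is the fraction of universes in which $w$ wins. Equivalently, it is the probability that $w$ wins under a uniformly random tiebreak. The winner algorithm decides whether $p(w)>0$. We show that, in terms of the worst-case approximation ratio, this is essentially all that can be learned efficiently. For comparison, Aziz, Brandt and Brill [ABB13] proved that the probabilities of random serial dictatorship are #P-hard to compute, also by encoding a covering problem.

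### Approximating the Share

**Lemma 3.3.1.** Every PUT winner $w$ has $p(w)\ge(3n)^{-n}$.

*Proof.* Let $T$ be a River diagram with root $w$. In its universe, each edge $f\notin T$ is rejected because of edges of $T$ with margin at least $m(f)$. By induction along the order, River therefore builds $T$ in every universe that puts the edges of $T$ first within each margin.

Suppose that $a_j$ edges have margin $j$ and that $b_j$ of them lie in $T$. The fraction of such universes is
$$\prod_j\binom{a_j}{b_j}^{-1}\ \ge\ \binom{|E|}{n-1}^{-1}\ \ge\ \left(\frac{3|E|}{n-1}\right)^{-(n-1)}\ \ge\ (3n)^{-n}.\qquad∎$$

Both reductions below use one consequence of Observation 2.2.2. Suppose that the edges of largest margin form an acyclic graph. In a random universe, each non-source of this graph then picks its *parent* uniformly among its in-neighbors. These choices are independent, because they depend on the relative orders within disjoint sets of edges.

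**Theorem 3.3.2.** For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $p(w)\ge n^{-\varepsilon n}$ from $0<p(w)\le n^{-(1-\varepsilon)n}$.

*Proof.* Let $c=\lceil4/\varepsilon\rceil$ and $\delta=1/c$. Let $(V,\mathcal H)$ be a hypergraph from (K4). We may assume $|V|\ge2c$. Set $L=(|V|+|\mathcal H|+1)^c$.

The alternatives are $w$, a set of $L-1$ *rivals*, a chain $v_1,\dots,v_L$ for each $v\in V$, and the hyperedges. Using (K1), we set the following margins and let all others be $0$.

- Margin 6: the edges $(w,v_1)$ and $(v_i,v_{i+1})$ of each chain, the edges from every rival to every $v_i$, and the edges $(v_L,h)$ for $v\in h\in\mathcal H$.
- Margin 4: the edges $(h,w)$ for $h\in\mathcal H$.
- Margin 2: the edges from $w$ to the rivals.

The edges of margin 6 form an acyclic graph whose sources are $w$ and the rivals. If some hyperedge is outside the tree of $w$ after these edges are processed, then an edge $(h,w)$ is accepted and $w$ loses. Otherwise, all edges of margin 4 are rejected, all edges of margin 2 are accepted, and $w$ wins.

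Call $v\in V$ *captured* if $v_L$ lies in the tree of $w$ after the edges of margin 6. Each $v_i$ has $L$ potential parents. So the vertices are captured independently, each with probability $q=L^{-L}$.

We have $n=L|V|+L+|\mathcal H|\le L^{1+\delta}$, and $2L\le\delta L|V|\le\delta n$. Since $|\mathcal H|\le L$, it follows that $L\ge n^{1-\delta}$ and $L|V|\ge(1-\delta)n$. Therefore
$$n^{-n}\ \le\ q^{|V|}\ \le\ n^{-(1-\delta)^2n}.$$

Let $C$ be a vertex cover. Then $w$ wins whenever all of $C$ is captured and every hyperedge picks a parent $v_L$ with $v\in C$. Taking $C=V$ shows that $p(w)>0$. If $|C|\le\delta|V|$, we get
$$p(w)\ \ge\ q^{\delta|V|}\,|V|^{-|\mathcal H|}\ \ge\ n^{-\delta n}\,n^{-L}\ \ge\ n^{-\varepsilon n}.$$

Conversely, if $w$ wins, then the captured vertices form a vertex cover. If all vertex covers have size at least $(1-\delta)|V|$, a union bound gives
$$p(w)\ \le\ 2^{|V|}q^{(1-\delta)|V|}\ \le\ n^{\delta n-(1-\delta)^3n}\ \le\ n^{-(1-4\delta)n}\ \le\ n^{-(1-\varepsilon)n}.\qquad∎$$

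An algorithm *approximates $p(w)$ within a factor $\rho$* if its output lies between $p(w)/\rho$ and $\rho\,p(w)$.

**Corollary 3.3.3.** The share can be approximated within a factor of $(3n)^{n/2}$ in polynomial time. For every fixed $\varepsilon\in(0,1/2)$, approximating it within a factor of $n^{(1/2-\varepsilon)n}$ is NP-hard.

*Proof.* Output $(3n)^{-n/2}$ for PUT winners and $0$ otherwise. By Lemma 3.3.1, this achieves the first factor. An approximation within the second factor would separate the two cases of Theorem 3.3.2 with parameter $\varepsilon/2$. ∎

### Selecting the Most Frequent Winner

Sampling universes estimates shares up to a small additive error. This does not suffice to compare two close shares.

**Theorem 3.3.4.** Finding an alternative with the largest share is #P-hard under polynomial-time Turing reductions, even for profiles with exactly two PUT winners.

*Proof.* Let $G$ be an undirected graph with vertex set $V$, maximum degree at most three, and at least one edge. By (K5), it suffices to compute its number $i(G)$ of independent sets.

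Let $t=4|V|+2$ and choose bits $b_1,\dots,b_t$. The alternatives are $w$, $r$, $d_1,\dots,d_8$, $c_0,\dots,c_{t+1}$, and the vertices and edges of $G$. The following edges have margin 8:

- $(r,d_j)$ for all $j$;
- $(w,v)$ and $(d_j,v)$ for $v\in V$ and $1\le j\le2^{\deg v}$;
- $(v,h)$ for each edge $h$ of $G$ and each endpoint $v$ of $h$;
- the edges of the path $r,c_0,c_1,\dots,c_{t+1}$;
- for $1\le j\le t$, the edge $(w,c_j)$ if $b_j=1$ and the edge $(r,c_j)$ if $b_j=0$.

The edge $(c_{t+1},r)$ has margin 6. For each edge $h$ of $G$, the edge $(h,w)$ has margin 4. The edge $(w,r)$ has margin 2, and all other margins are $0$. We apply (K1).

The edges of margin 8 form an acyclic graph with sources $w$ and $r$. Consider the forest after they are processed. The alternative $c_{t+1}$ lies in the tree of $w$ with probability
$$q=\sum_{j=1}^t b_j2^{j-1-t}.$$
The bits let us set $q$ to any multiple of $2^{-t}$ in $[0,1)$.

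Let $\pi$ be the probability that all edges of $G$ lie in the tree of $w$, and let $Z=\prod_{v\in V}(2^{\deg v}+1)$. A given set $I\subseteq V$ is the set of vertices in the tree of $r$ with probability $Z^{-1}\prod_{v\in I}2^{\deg v}$. Given $I$, all edges of $G$ join the tree of $w$ with probability $\prod_{v\in I}2^{-\deg v}$ if $I$ is independent, and with probability $0$ otherwise. Hence
$$\pi=i(G)/Z.$$
A single edge of $G$ joins the tree of $w$ with probability at most $1/3$, so $0<\pi\le1/3$.

If $c_{t+1}$ lies in the tree of $w$, then $(c_{t+1},r)$ is accepted and $w$ wins. Otherwise this edge is rejected. In that case $r$ wins if some edge of $G$ lies in its tree, and $w$ wins if none does. By independence,
$$p(r)=(1-q)(1-\pi)\qquad\text{and}\qquad p(w)=1-p(r).$$
Thus $w$ and $r$ are exactly the PUT winners.

Let $q^*\in(0,1/2)$ solve $(1-q^*)(1-\pi)=1/2$. If $w$ has a largest share, then $q\ge q^*$, and if $r$ does, then $q\le q^*$. A binary search with at most $t$ queries therefore locates $q^*$ in a subinterval of $[0,1/2]$ of length $2^{-t}$.

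We have $\pi=1-\frac1{2(1-q^*)}$, and this function of $q^*$ has slope at most $2$ in absolute value on $[0,1/2]$. So we obtain $i(G)=Z\pi$ up to an error of $2\cdot9^{|V|}\cdot2^{-t}<1/2$, and rounding gives it exactly. ∎

# 4 Conclusions & Outlook

## Conclusions

The semi-River diagram is exact for at most three voters. From four voters on, it cannot be made exact in polynomial time unless P = NP, and it cannot even be made close to exact. Working with a superset, as the known algorithms do, is therefore unavoidable.

The winner algorithm extends from ties to interval orders, and thus to near-ties. Unless P = NP, it extends no further among classes closed under induced suborders and ordinal sums. It also gives the best possible approximation of the share of a winner, up to a factor of $n^{o(n)}$. Selecting the most frequent winner is #P-hard.

## Future Work

The reductions in Sections 3.2 and 3.3 use an unbounded number of voters, and we do not know their thresholds for fixed electorates. We also leave open whether the distinct River diagrams can be listed with polynomial delay. The usual approach tests whether a partial diagram can be extended, and Theorem 3.1.1 shows that this test is NP-hard already for a single edge.
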